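# Real Preferences in Fewer Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial models represent rankings by placing voters and alternatives in a normed space. Zeitlin and Coupette showed that $m-1$ dimensions suffice for any number of rankings of $m$ alternatives under every $p$-norm, and they asked whether their bound is tight for strict preferences. We show that for $1<p<\infty$ and large $m$, it is tight only if $p=2$. For each fixed even $p\ge4$, the least dimension that accommodates all strict profiles is
$$m-(1+o(1))\,\frac{m\log(p-1)}{\log m},$$
and no polynomial norm of degree $p$ saves asymptotically more. If $p$ is not an even integer, then $\lceil m/2\rceil+1$ dimensions suffice. The factor $1/2$ is optimal for odd $p$. For non-integer $p$, we prove it optimal among embeddings with margin at least $2^{-m^{o(1)}}$.

## 1 Introduction

Election analysis, recommender systems, and preference learning all turn rankings into geometry: voters and alternatives become points, and each voter prefers nearer alternatives to farther ones. A modeler must choose both a dimension and a norm. We study how much the choice of norm can reduce the dimension.

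**Motivation and Related Work.** Every profile with $n$ voters and $m$ alternatives can be represented in $\min\{n,m-1\}$ dimensions under the Euclidean norm (Bogomolnaia and Laslier [4]) and the Manhattan norm (Chen et al. [5]). For general $p$-norms, Lassota, Vetta, and von Stengel [10] obtained $\min\{n,m\}$, and Zeitlin and Coupette [14] obtained $\min\{n,m-1\}$. The latter ask whether this bound is tight for strict preferences, and they propose polynomial norms as the next class to examine.

Under the Euclidean norm, the term $m-1$ cannot be lowered even for strict preferences [4, 8], and Thorburn et al. [12] quantify the error incurred in lower dimensions. For the Manhattan and maximum norms, there are small planar obstructions and bounds on the number of alternatives that can be ranked last [5, 7]. Alon et al. [2] count the rankings induced by sums of Euclidean distances in fixed dimension. For $1<p<\infty$ with $p\ne2$, we know of no earlier result that either improves on $m-1$ or shows it to be necessary.

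**Formal Setting and Intuition.** Following [14], a profile *rank-embeds* into $(\mathbb R^d,\|\cdot\|)$ if there are points $\mathbf v_i$ for the voters and $\mathbf a_j$ for the alternatives such that
$$a_j\succsim_i a_l\iff\|\mathbf v_i-\mathbf a_j\|\le\|\mathbf v_i-\mathbf a_l\|.$$
Preferences are strict except in Section 3.3, and the number of voters is unrestricted.

**Definition 1 (Complete placement).** A placement of $m$ alternatives *realizes* a ranking if some voter position induces that ranking. It is *complete* if it realizes all $m!$ rankings. We write $d_p(m)$ for the least $d$ such that $(\mathbb R^d,\|\cdot\|_p)$ admits a complete placement.

Thus every strict profile with $m$ alternatives rank-embeds into $(\mathbb R^d,\|\cdot\|_p)$ if and only if $d\ge d_p(m)$.

Throughout, $p\in(1,\infty)$ is fixed, implicit constants depend only on $p$, and $\log$ is the natural logarithm. A *polynomial norm of degree $p$* is a norm whose $p$th power is a homogeneous polynomial [1]. The $p$-norm is an example when $p$ is even.

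Let $\varphi(t)=|t|^p$. Under the $p$-norm, a voter at $\mathbf v$ ranks the alternatives by increasing *score*
$$\sigma_{\mathbf v}(\mathbf a)=\|\mathbf v-\mathbf a\|_p^p-\|\mathbf v\|_p^p=\sum_k\big(\varphi(v_k-a_k)-\varphi(v_k)\big).$$
Coordinates in which $\mathbf a$ vanishes contribute nothing to its score.

**Definition 2 (Margin).** A complete placement in $[-1,1]^d$ has *margin at least $\mu$* if every ranking is realized by a voter in $[-1,1]^d$ whose scores are pairwise at least $\mu$ apart.

Savings are possible for the following reason. A voter can use one coordinate to set the score of one alternative. If the resulting equation has $p-1$ solutions, the choice of solution is a spare digit in base $p-1$. About $\log m/\log(p-1)$ such digits specify the rank of one further alternative.

**Main Contributions and Techniques.** Section 2 shows that this count gives the correct asymptotic saving for even $p\ge4$ (Theorem 1). The obstacle is that a single coordinate affects the difference of two scores monotonically, so the equations do not initially have multiple solutions. We index the alternatives by a grid and use $o(m/\log m)$ auxiliary coordinates to turn monotone contributions into oscillating ones. The grid identity behind this step also gives subcube codes their disjoint recovery sets [9].

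For the lower bound, Warren's theorem on sign patterns [13] already limits the saving to $O(m/\log m)$, but with too large a constant. We adapt his strategy to rankings and obtain the matching constant for all polynomial norms of degree $p$.

Section 3 shows that every $p$ that is not an even integer saves about half of the dimensions (Theorem 2). This is asymptotically optimal for odd $p$, and it is asymptotically optimal for non-integer $p$ under a margin assumption. For odd $p$ and large $m$, we also improve on $m-1$ in the presence of indifferences.

## 2 Rank-Preserving Embeddings under Even $p$-Norms

**Theorem 1 (Dimensionality for even $p$).** *For every fixed even $p\ge4$,*
$$d_p(m)=m-\frac{m\log(p-1)}{\log m}+O\!\left(\frac{m\log\log m}{\log^2m}\right).$$
*The lower bound holds for complete placements under every polynomial norm of degree $p$.*

We prove the lower bound in Proposition 1 and give the construction in Proposition 2.

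### 2.1 Required Dimensionality

We use Sard's theorem and the two-homogeneous Bézout bound [11], which reads as follows. Consider $d+k$ polynomial equations on $\mathbb C^d\times\mathbb C^k$, the $i$th having degree at most $\alpha_i$ in the first group of variables and at most $\beta_i$ in the second. The number of solutions with invertible Jacobian is at most the coefficient of $x^dy^k$ in $\prod_i(\alpha_ix+\beta_iy)$.

**Lemma 1 (Rankings induced by polynomials).** *Let $f_1,\dots,f_m$ be real polynomials of degree at most $q$ in $d$ variables, where $q\ge1$ and $s=m-d\ge1$. The fraction of permutations $\pi$ for which $f_{\pi(1)}(\mathbf v)<\dots<f_{\pi(m)}(\mathbf v)$ has a solution is at most*
$$q^d\left(\frac{e^2m}{s^2}\right)^{s}\exp(3m^{2/3}).$$

*Proof.* Call these permutations *feasible*. Choose $\delta>0$ such that each has a solution with all gaps greater than $\delta$. For every ordered pair $(j,l)$ of distinct indices, choose $c_{jl}\in(0,\delta)$ and put $g_{jl}=f_l-f_j-c_{jl}$. For a set $E$ of such pairs, let
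$$Z_E=\{\mathbf v\in\mathbb R^d : g_e(\mathbf v)=0\text{ for all }e\in E\}.$$
By Sard's theorem, we can choose the $c_{jl}$ so that, for every $E$, the gradients $\nabla g_e$ with $e\in E$ are linearly independent at each point of $Z_E$. In particular, $Z_E$ is empty if $|E|>d$.

*Step 1: From permutations to components.* For feasible $\pi$, let $E_\pi$ consist of the $m-1$ pairs $(\pi(i),\pi(i+1))$. Let $C_\pi$ be the set on which $g_e\ge0$ for all $e\in E_\pi$. The sets $C_\pi$ are nonempty, closed, and pairwise disjoint.

Take $E\subseteq E_\pi$ maximal such that $Z_E\cap C_\pi\neq\emptyset$. By maximality, the remaining inequalities are strict throughout $Z_E\cap C_\pi$. This set is therefore both open and closed in $Z_E$, so $C_\pi$ contains a connected component of $Z_E$. Different permutations yield different components.

*Step 2: Counting the sets $E$.* There are $m!\binom{m-1}{k}$ ways to choose an arbitrary permutation $\pi$ and a set $E$ of $k$ of its consecutive pairs. Each such $E$ splits $[m]$ into $m-k$ directed paths, so it arises from exactly $(m-k)!$ permutations. Hence there are $\binom{m-1}{k}\,m!/(m-k)!$ such sets.

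*Step 3: Counting components.* We claim that $Z_E$ has at most $\binom dk q^d$ components when $|E|=k\le d$. This is clear for $k=0$. For $k\geq 1$, we count critical points of a distance function, as in [6]. Let $\mathbf u$ be a regular value of
$$\Phi\colon Z_E\times\mathbb R^E\to\mathbb R^d,\qquad\Phi(\mathbf v,\lambda)=\mathbf v+\sum_{e\in E}\lambda_e\nabla g_e(\mathbf v).$$
Every component has a point nearest to $\mathbf u$ in the Euclidean norm. By Lagrange multipliers, this point extends to a solution of
$$g_e(\mathbf v)=0\quad(e\in E),\qquad\mathbf v+\sum_{e\in E}\lambda_e\nabla g_e(\mathbf v)=\mathbf u.$$
The Jacobian is invertible at each real solution. Indeed, a vector in its kernel is tangent to the $d$-dimensional manifold $Z_E\times\mathbb R^E$ and is annihilated by the derivative of $\Phi$, which is an isomorphism there. The Bézout bound is the coefficient of $x^dy^k$ in $(qx)^k(qx+y)^d$, namely $\binom dk q^d$.

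*Step 4: Summation.* The feasible fraction is at most
$$q^d\sum_{k=0}^d\binom mk\binom dk\frac1{(m-k)!}.$$
Put $i=d-k$, so that $m-k=s+i$. We have $\binom mk\le m^{s+i}/(s+i)!$, $\binom dk\le m^i/i!$, and $(s+i)!\ge s!\,i!$. The sum is therefore at most
$$\frac{m^s}{(s!)^2}\sum_{i\ge0}\frac{m^{2i}}{(i!)^3}\le\frac{m^s}{(s!)^2}\Big(\sum_{i\ge0}\frac{m^{2i/3}}{i!}\Big)^3=\frac{m^s}{(s!)^2}\exp(3m^{2/3}).$$
The claim follows from $s!\ge(s/e)^s$. ∎

**Proposition 1 (Lower bound for polynomial norms).** *Let $p\ge4$ be even and $s\ge m/\log m$. Under any polynomial norm of degree $p$ on $\mathbb R^{m-s}$, the fraction of rankings realized by a placement of $m$ alternatives is at most*
$$\exp\!\Big(m\log(p-1)+3m^{2/3}-s(\log m-2\log\log m-2)\Big).$$

*Proof.* The polynomials $f_j(\mathbf v)=\|\mathbf v-\mathbf a_j\|^p-\|\mathbf v\|^p$ have degree at most $p-1$, since the terms of degree $p$ cancel. Apply Lemma 1 with $q=p-1$, using $d\le m$ and $s^2/(e^2m)\ge m/(e^2\log^2m)$. ∎

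### 2.2 Sufficient Dimensionality

Let $X=[P]^N$ be a grid. A *line* is a subset obtained by fixing all entries but one, so there are at most $NP^{N-1}$ lines. For $x,y\in X$, let $\Delta(x,y)=\{i\in[N]:x_i\ne y_i\}$.

We place alternatives $\mathbf a_y$, $y\in X$, using two kinds of coordinates.

- For each line $\ell$, there is a *line coordinate*. In it, $\mathbf a_y$ equals $-1$ if $y\in\ell$ and $0$ otherwise.
- Every other coordinate $k$ is *aimed* at a point $x^k\in X$ and has real *nodes* $t_{k,I}$, $I\subseteq[N]$. In it, $\mathbf a_y$ equals $t_{k,\Delta(x^k,y)}$.

A coordinate in which all $\mathbf a_y$ vanish counts as aimed, with all nodes zero. The next lemma shows that each aimed coordinate can be made to affect only the alternative at which it is aimed.

**Lemma 2 (Decoupling).** *Let $1<p<\infty$. For any values $v_k$ of a voter's aimed coordinates and any $\alpha\in\mathbb R$, the voter's line coordinates can be chosen so that, for all $y\in X$,*
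$$\sigma_{\mathbf v}(\mathbf a_y)=\alpha+\sum_{k:\,x^k=y}T_k(v_k),\qquad\text{where }T_k(z)=\sum_{I\subseteq[N]}(-1)^{|I|}\varphi(z-t_{k,I}).$$

*Proof.* Let $W\subseteq\mathbb R^X$ be spanned by the indicator functions of lines. It contains every function that is independent of some entry $y_i$, including the constants.

Fix $x\in X$, and let $\chi_i$ be the indicator of $\{y:y_i=x_i\}$. The indicator of $\{y:\Delta(x,y)=I\}$ is
$$\prod_{i\in I}(1-\chi_i)\prod_{i\notin I}\chi_i\equiv(-1)^{|I|}\,\mathbf 1_{\{x\}}\pmod W,$$
because every other term in the expansion omits some $\chi_i$. Since $\sum_I(-1)^{|I|}=0$, the contribution of an aimed coordinate $k$ to the vector of scores is congruent to $T_k(v_k)\mathbf 1_{\{x^k\}}$ modulo $W$.

The coordinate of a line $\ell$ contributes $(\varphi(v_\ell+1)-\varphi(v_\ell))\mathbf 1_\ell$. For $p>1$, this coefficient takes every real value. The line coordinates can therefore add any element of $W$. ∎

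**Example 1.** Let $p=4$ and $N=3$, and take the nodes $2,1,-1,-2$ for sets $I$ of size $0,1,2,3$, respectively. Then
$$T(z)=(z-2)^4-3(z-1)^4+3(z+1)^4-(z+2)^4=8z(z^2-5).$$
A voter can produce any sufficiently small score in three different ways.

**Lemma 3 (Maximal oscillation).** *Let $p$ be even and $2^{N-1}\ge p$. There are nodes $t_I$, $I\subseteq[N]$, for which $T(z)=\sum_I(-1)^{|I|}(z-t_I)^p$ has $p-1$ simple real roots.*

*Proof.* Consider the map
$$(\tau_1,\dots,\tau_p)\mapsto\sum_{c=1}^p\big((z-\tau_c)^p-(z-c)^p\big)$$
into the $p$-dimensional space of polynomials of degree at most $p-1$. It vanishes at $(1,\dots,p)$. Its partial derivatives there are the polynomials $-p(z-c)^{p-1}$, which are linearly independent by the Vandermonde determinant. By the inverse function theorem, its image contains $\lambda\prod_{b=1}^{p-1}(z-b)$ for some $\lambda>0$.

Assign the corresponding $\tau_1,\dots,\tau_p$ to $p$ sets of even size, and assign $1,\dots,p$ to $p$ sets of odd size. Give all other sets the node $0$. Their terms cancel, since equally many sets of each parity remain. ∎

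Fix $N=\lceil\log_2p\rceil+1$ and nodes as in Lemma 3, and let $R$ be the set of roots of $T$. We now add alternatives that have no coordinate of their own. We call them *readers*, because their scores record which roots the voter uses.

**Definition 3 (Grid embedding).** Let $sL\le P^N$ and $\beta,\varepsilon>0$. Choose distinct points $x(l,i)\in X$ for $l\in[s]$ and $i\in[L]$. The *grid embedding* uses the line coordinates and, for each $x\in X$, one coordinate aimed at $x$ with nodes $t_I$. Besides the alternatives $\mathbf a_y$, it contains readers $\mathbf b_1,\dots,\mathbf b_s$. The reader $\mathbf b_l$ equals $-\varepsilon\beta^i$ in the coordinate aimed at $x(l,i)$, for each $i\in[L]$, and vanishes in all other coordinates.

**Proposition 2 (Completeness of grid embeddings).** *If $(p-1)^L\ge s$, then the grid embedding is a complete placement for suitable $\beta$ and $\varepsilon$.*

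*Proof.* For a word $\rho\in R^L$, put $h(\rho)=\sum_i\beta^i\varphi'(\rho_i)$. Since $\varphi'$ is injective, two distinct words have the same value for only finitely many $\beta$. Fix $\beta>0$ for which $h$ is injective.

Consider any ranking. As $h$ takes at least $s$ values, there are words $\rho^1,\dots,\rho^s$ whose values increase in the order in which the readers are ranked. Choose reals $\eta_y$, $y\in X$, so that the numbers $h(\rho^l)$ and $\eta_y$ together represent the entire ranking.

Assign a root $r_x\in R$ to every $x\in X$, subject to $r_{x(l,i)}=\rho^l_i$. The roots are simple, so for small $\varepsilon$ we can solve $T(v_x)=\varepsilon\eta_x$ with $v_x\to r_x$ as $\varepsilon\to0$. Use the $v_x$ as the voter's aimed coordinates, and choose the line coordinates by Lemma 2 with $\alpha=0$. Then $\sigma_{\mathbf v}(\mathbf a_y)/\varepsilon=\eta_y$. The readers vanish in the line coordinates, so the mean value theorem gives
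$$\frac{\sigma_{\mathbf v}(\mathbf b_l)}{\varepsilon}=\sum_{i=1}^L\frac{\varphi(v_{x(l,i)}+\varepsilon\beta^i)-\varphi(v_{x(l,i)})}{\varepsilon}\longrightarrow h(\rho^l).$$
Hence the ranking is realized for all sufficiently small $\varepsilon$. There are finitely many rankings, so one $\varepsilon$ serves them all. ∎

*Proof of Theorem 1.* For the upper bound, take
$$L=\left\lceil\frac{\log m}{\log(p-1)}\right\rceil,\qquad s=\left\lfloor\frac m{L+1}\right\rfloor,\qquad P=\left\lceil(m-s)^{1/N}\right\rceil.$$
Then $sL\le m-s\le P^N$ and $(p-1)^L\ge s$. Proposition 2 gives a complete placement of $P^N+s\ge m$ alternatives, from which we discard any surplus. Its dimension is at most
$$P^N+NP^{N-1}=m-s+O(m^{1-1/N})=m-\frac{m\log(p-1)}{\log m}+O\!\left(\frac m{\log^2m}\right).$$

For the lower bound, suppose that a polynomial norm of degree $p$ on $\mathbb R^{m-s}$ admits a complete placement. If $s<m/\log m$, we are done because $\log(p-1)>1$. Otherwise, for large $m$, Proposition 1 gives
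$$s\le\frac{m\log(p-1)+3m^{2/3}}{\log m-2\log\log m-2}=\frac{m\log(p-1)}{\log m}+O\!\left(\frac{m\log\log m}{\log^2m}\right).\qquad∎$$

## 3 Rank-Preserving Embeddings when $p$ Is Not Even

If $p$ is not an even integer, the translates of $\varphi$ span an infinite-dimensional space. This permits a much larger saving.

**Theorem 2 (Dimensionality for the remaining exponents).** *Fix $p\in(1,\infty)$ that is not an even integer, and let $m\ge3$.*

1. *We have $d_p(m)\le\lceil m/2\rceil+1$, and this dimension admits a complete placement with margin at least $m^{-O(1)}$.*
2. *If $p$ is odd, then $d_p(m)\ge m/2-O(m/\log m)$.*
3. *Every complete placement with margin at least $2^{-B}$, where $B\ge\log_2m$, has dimension at least*
$$\frac m2\cdot\frac{\log m}{\log(mB)}-O\!\left(\frac m{\log m}\right).$$

The last bound is $(1/2-o(1))m$ for $B=m^{o(1)}$, and it is $\Omega(m)$ for $B=m^{O(1)}$.

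We write $(\partial_hf)(t)=f(t)-f(t-h)$, so that
$$\partial_h^Df(t)=\sum_{I\subseteq[D]}(-1)^{|I|}f(t-h|I|).$$

### 3.1 Sufficient Dimensionality

We place half of the alternatives on a diagonal, where their scores do not change when the voter's coordinates are permuted. Like the candidates in the one-dimensional model of [2], they see the voter only as a multiset of points on a line. The other half of the alternatives read the permutation.

Let $r=\lceil m/2\rceil$ and $\psi=\varphi'$. Define $F\colon\mathbb R^r\to\mathbb R^r$ by
$$F_j(\mathbf z)=\sum_{k=1}^r\big(\varphi(z_k-j)-\varphi(z_k)\big).$$
Its Jacobian is $J(\mathbf z)=(\psi_j(z_k))_{j,k}$, where $\psi_j(t)=\psi(t-j)-\psi(t)$. Matrix norms below are operator norms for the maximum norm.

**Lemma 4 (A well-conditioned base point).** *There is $\mathbf u\in[0,r+1]^r$ such that $J(\mathbf u)$ is invertible and $\|J(\mathbf u)^{-1}\|=O(r^p)$.*

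*Proof.* Let $D=\lceil p\rceil$. There is $\xi\in\mathbb R$ with $\kappa:=\partial_1^D\psi(\xi)\ne0$. Otherwise, homogeneity would give $\partial_h^D\psi\equiv0$ for all $h>0$. Then $\psi$ would agree with a single polynomial on all rationals, and by continuity everywhere. This is impossible because $p$ is not even.

Let $f=\sum_jc_j\psi_j$ with $\max_j|c_j|=|c_l|=1$, and consider $\partial_h^Df(l+h\xi)$. For $h$ below a constant depending on $p$, all evaluation points lie within $1/2$ of $l$. The term $c_l\psi(t-l)$ contributes $\pm\kappa h^{p-1}$. Each of the other $2r-1$ terms contributes $O(h^D)=O(h^p)$, since $\psi^{(D)}$ is bounded outside $(-1/2,1/2)$. Taking $h$ to be a sufficiently small constant multiple of $1/r$ makes the first contribution dominant, and so
$$\max_{t\in[0,r+1]}|f(t)|=\Omega(r^{1-p}).\tag{1}$$

In particular, the $\psi_j$ are linearly independent on $[0,r+1]$, so $\det J$ does not vanish identically on $[0,r+1]^r$. As in Auerbach's lemma, let $\mathbf u$ maximize $|\det J|$ on this cube. By Cramer's rule, every vector $(\psi_j(t))_j$ with $t\in[0,r+1]$ is a combination of the columns of $J(\mathbf u)$ with coefficients in $[-1,1]$. Thus $|f(t)|\le\sum_k|f(u_k)|$, and (1) gives
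$$\|J(\mathbf u)^{\mathsf T}\mathbf c\|_1\ge\Omega(r^{1-p})\|\mathbf c\|_\infty\quad\text{for all }\mathbf c.$$
Every entry of $J(\mathbf u)^{-1}$ is therefore $O(r^{p-1})$. ∎

**Definition 4 (Diagonal embedding).** With $\mathbf u$ as in Lemma 4, let $C=\|F(\mathbf u)\|_\infty$ and $\varepsilon>0$. The *diagonal embedding* consists of the following $2r$ points of $\mathbb R^r\times\mathbb R$, where $j,k\in[r]$:
$$\mathbf a_j=\big(j,\dots,j,\ (C-F_j(\mathbf u))^{1/p}\big),\qquad\mathbf b_k=\big(-\varepsilon\mathbf e_k,\ C^{1/p}\big).$$

For a voter at $\mathbf v=(\mathbf z,0)$, the scores are
$$\sigma_{\mathbf v}(\mathbf a_j)=C+F_j(\mathbf z)-F_j(\mathbf u),\qquad\sigma_{\mathbf v}(\mathbf b_k)=C+\varphi(z_k+\varepsilon)-\varphi(z_k).\tag{2}$$

**Proposition 3 (Completeness of diagonal embeddings).** *For suitable $\varepsilon$, the diagonal embedding is complete and, after rescaling, has margin at least $m^{-O(1)}$.*

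*Proof.* Let $\Gamma=\max\{1,\|J(\mathbf u)^{-1}\|\}$ and $\theta=\max\{p-1,1/(p-1)\}$. The signed power function $\psi$ satisfies
$$\Lambda^{-1}|t-t'|^{\theta}\le|\psi(t)-\psi(t')|\le\Lambda|t-t'|^{1/\theta}\tag{3}$$
on $[-r-2,r+2]$ for some $\Lambda=m^{O(1)}$. Any two columns of $J(\mathbf u)$ differ by at least $1/\Gamma$ in the maximum norm. By the upper bound in (3), the $u_k$ are pairwise at least $m^{-O(1)}$ apart. By the lower bound, the values $\psi(u_k)$ are pairwise at least $\gamma$ apart, for some $\gamma$ with $m^{-O(1)}\le\gamma\le1$.

Using (3) again, choose $\delta$ with $m^{-O(1)}\le\delta\le1/2$ such that

- $\|J(\mathbf z)-J(\mathbf u)\|\le1/(2\Gamma)$ on the cube $Q=\{\mathbf z:\|\mathbf z-\mathbf u\|_\infty\le\delta\}$, and
- $|\psi(t)-\psi(u_k)|\le\gamma/(4(r+1))$ whenever $|t-u_k|\le2\delta$.

Put $M=\psi(r+1)+1$ and $\varepsilon=\delta/(2M\Gamma)$.

Given a ranking, choose a permutation $\tau$ such that the values $\psi(u_{\tau(k)})$ represent its restriction to the $\mathbf b_k$. Insert values $\eta_j\in[-M,M]$ for the $\mathbf a_j$ so that all $2r$ values represent the ranking and are pairwise at least $\gamma/(r+1)$ apart.

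The map
$$\mathbf z\mapsto\mathbf z-J(\mathbf u)^{-1}\big(F(\mathbf z)-F(\mathbf u)-\varepsilon\eta\big)$$
is $1/2$-Lipschitz on $Q$ and moves $\mathbf u$ by at most $\delta/2$. It therefore maps $Q$ into itself and has a fixed point $\mathbf z$, which satisfies $F(\mathbf z)-F(\mathbf u)=\varepsilon\eta$.

Place the voter at $(z_{\tau(1)},\dots,z_{\tau(r)},0)$. By (2) and the symmetry of $F$, the score of $\mathbf a_j$ is $C+\varepsilon\eta_j$. By the mean value theorem, the score of $\mathbf b_k$ is $C+\varepsilon\psi(t_k)$ for some $t_k$ with $|t_k-u_{\tau(k)}|\le2\delta$. The scores thus represent the ranking, with gaps of at least $\varepsilon\gamma/(2(r+1))\ge m^{-O(1)}$. All coordinates have magnitude at most $m^{O(1)}$, so rescaling into $[-1,1]^{r+1}$ loses only a polynomial factor. ∎

### 3.2 Required Dimensionality

We apply Lemma 1 separately on the cells of a partition, a familiar device for piecewise polynomial functions [3].

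**Proposition 4 (Piecewise polynomial rankings).** *Let $d\le m/2$. Suppose that every ranking of $m$ alternatives is induced, at some point of $\mathbb R^d$, by one of at most $K^d$ tuples $(f_1,\dots,f_m)$ of polynomials of degree at most $q$, where $q\geq 1$. Then*
$$d\log(Kqm)\ge m(\log m-7).$$

*Proof.* We have $s=m-d\ge m/2$, so $\log(s^2/(e^2m))\ge\log m-4$. Summing the bound of Lemma 1 over the tuples and taking logarithms gives
$$0\le d\log(Kq)-(m-d)(\log m-4)+3m^{2/3}.$$
Rearranging proves the claim. ∎

*Proof of Theorem 2.* Part 1 is Proposition 3. In the other parts, we may assume $d\le m/2$.

For part 2, cut each coordinate axis at the $m$ corresponding coordinates of the alternatives. On each resulting box, every $\|\mathbf v-\mathbf a_j\|_p^p$ is a polynomial of degree at most $p$. Apply Proposition 4 with $K=m+1$ and $q=p$.

For part 3, let $H$ be a positive integer. Cover $[-2,2]$ by $[-2^{-H},2^{-H}]$ and the intervals $\pm2^{-i}[1,2]$ with $0\le i\le H$. On the central interval, $\varphi$ is within $2^{-H}$ of zero. On $[1,2]$, its Taylor polynomial of degree $H$ at $3/2$ has error $O(3^{-H})$, because the coefficients $\binom pi$ of the binomial series are bounded. By symmetry and homogeneity, the same error bound is attainable on the remaining intervals.

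In coordinate $k$, cut $[-1,1]$ at the points $a_{j,k}\pm2^{-i}$ for $j\in[m]$ and $0\le i\le H$. This leaves $K=O(mH)$ pieces per coordinate. On each resulting box, every $\|\mathbf v-\mathbf a_j\|_p^p$ is within $O(d2^{-H})$ of a polynomial of degree at most $H$. Since $d\le m\le2^B$, some $H=O(B)$ makes this error at most $2^{-B}/3$.

The approximating polynomials then induce the correct ranking at every voter whose score gaps are at least $2^{-B}$. Proposition 4 applies with $q=H$ and $\log(Kqm)\le2\log(mB)+O(1)$, which gives the stated bound. ∎

### 3.3 Indifferences

For odd $p$, decoupling also produces exact ties. The bound $m-1$ is then not tight even for weak orders.

**Proposition 5 (Weak orders under odd $p$-norms).** *For fixed odd $p\ge3$, every profile of weak orders on $m$ alternatives rank-embeds into $(\mathbb R^d,\|\cdot\|_p)$ with $d=m-(1-o(1))\,m/\log_2m$.*

*Proof.* Put $L=\lceil\log_2m\rceil$ and $s=\lfloor m/(L+1)\rfloor$. Take the smallest grids $X=[P]^{p-1}$ and $X'=[P']^p$ with $|X|\ge m-s$ and $|X'|\ge s$. We use the alternatives $\mathbf a_y$ of $X$, together with readers $\mathbf b_1,\dots,\mathbf b_s$ indexed by $s$ points of $X'$. Each grid has its own line coordinates, in which the alternatives of the other grid vanish.

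For each $x\in X$, add one coordinate, aimed at $x$ with nodes $t_I=|I|$. Choose distinct points $x(l,i)\in X$ for $l\in[s]$ and $i\in[L]$. Within $X'$, aim coordinate $x(l,i)$ at the $l$th reader, with nodes $2^{-i/p}|I|$. The readers vanish in the remaining aimed coordinates. The total dimension is $m-s+O(m^{1-1/p})$.

Since $\varphi(z)=\pm z^p$ on the two half-lines, for $|z|\ge p$ and $0<h\le1$ we have
$$\partial_1^{p-1}\varphi(z)=p!\,\big|z-\tfrac{p-1}2\big|,\qquad\partial_h^p\varphi(z)=p!\,h^p\operatorname{sgn}z.$$
Apply Lemma 2 to each grid. Whenever all $|v_x|\ge p$, the voter can obtain, for any $\alpha$, the scores
$$\sigma_{\mathbf v}(\mathbf a_y)=\alpha+p!\,\big|v_y-\tfrac{p-1}2\big|,\qquad\sigma_{\mathbf v}(\mathbf b_l)=p!\sum_{i=1}^L2^{-i}\operatorname{sgn}v_{x(l,i)}.$$

The signs let each reader independently take any of the same $2^L\ge s$ scores. Choose them to represent the restriction of a given weak order to the readers. Extend this representation to the whole weak order by target scores for the $\mathbf a_y$. If $\alpha$ is sufficiently negative, each target is attained by some $v_y$ with $|v_y|\ge p$ and the prescribed sign. ∎

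## 4 Discussion and Conclusion

**Theoretical Results and Implications.** The dimension needed for all strict profiles depends on the arithmetic of $p$:

| Fixed exponent | $d_p(m)$ |
|---|---|
| $p=2$ | $m-1$ [4, 8] |
| even $p\ge4$ | $m-(1+o(1))\,m\log(p-1)/\log m$ |
| odd $p\ge3$ | $(1/2+o(1))\,m$ |
| non-integer $p>1$ | at most $\lceil m/2\rceil+1$ |

For $1<p<\infty$ and large $m$, this answers the question of [14] on the tightness of the term $m-1$ for strict preferences. It also shows that, for even $p\geq 4$, the ordinary $p$-norm achieves the asymptotically largest saving among all polynomial norms of its degree.

For even $p\geq 4$, the transition is abrupt. Suppose the saving exceeds $m\log(p-1)/\log m$ by a fixed factor $1+\eta$. By Proposition 1, every placement then realizes at most a fraction $(p-1)^{-(\eta-o(1))m}$ of all rankings.

**Limitations and Future Work.** Our lower bounds use the profile of all $m!$ rankings, and we do not determine the required dimension for a prescribed number of voters. Grid embeddings save dimensions only for large $m$. For weak orders, we do not know whether $m-1$ can be improved when $p\ge4$ is even or when $p$ is not an integer.

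For non-integer $p$, our matching lower bound needs the margin assumption. Without it, for rational $p$, the bound for sums of radicals in [2, Theorem 2.2] limits the number of realized rankings to $\exp(O(d^2+d\log m))$. This yields only $d_p(m)=\Omega(\sqrt{m\log m})$. We expect that very small margins give no further asymptotic saving.

**Conjecture 1.** For every non-integer $p>1$, we have $d_p(m)=(1/2+o(1))\,m$.
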